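# Approximate Convex Pareto Curves via Interval Covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the main results of Diakonikolas and Yannakakis on ε-convex Pareto (ε-CP) sets. The objectives are positive and exponentially bounded, and are accessed through a routine Comb that optimizes their monotone linear combinations. For a fixed number of objectives, an approximation scheme for Comb gives one for constructing an ε-CP; the converse holds when the objectives are all minimized or all maximized. For two objectives, we derive the size guarantees from the greedy rule for covering [0,1] by intervals. If Comb is exact and the convex hull of the objective space is a polygon with vertices of polynomial bit length, we obtain a minimum ε-CP for continuous problems and a 2-approximation for discrete ones. If Comb has an approximation scheme, a single algorithm achieves factor 3 for both kinds of problem, improving the factor 6 in the discrete case.

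## 1 Introduction

When solutions are judged by several criteria, the trade-off curve is usually too large to compute, let alone to inspect. If solutions can be mixed, a natural substitute is an *ε-convex Pareto set*: a set whose convex combinations match every solution within a factor $1+\epsilon$ in every objective. One wants to know when such a set can be found efficiently, and how close to the smallest one it can be made.

Diakonikolas and Yannakakis [DY], building on [PY, VY], answered these questions in terms of Comb. They characterized efficient constructibility (their Theorem 3.1). For two objectives and continuous and discrete problems respectively, they obtained factors 1 and 2 with an exact Comb (Theorems 5.3 and 5.2), and factors 3 and 6 with an approximate one (Theorem 5.6). These four statements are the subject of this paper. We do not revisit their lower bounds, their count of calls for linear programming, or their size bounds for three or more objectives.

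The bi-objective arguments of [DY] rest on visibility between two polygonal chains. They use separate algorithms for explicit continuous and discrete inputs, the second with a special rule for ranking candidates. The factor 6 is the product of a factor 2, lost in passing to a fine approximation of the instance, and a factor 3 from a geometric lemma on changing ε. We work with weights instead. Each point is good for an interval of weights, so one greedy rule handles both versions. One lemma, which replaces an interval by three others, then compares the output directly with the continuous optimum, and the factor 2 disappears.

Several ingredients are known. The description of an ε-CP by weights, for objectives of one type, is Proposition 2.9 of Helfrich, Ruzika and Thielen [HRT], which extends a result in the thesis [Di]. Grids of weights are used in [PY, Di, HHRT]. The proof in [Di] rescales the points to balance their coordinates, and that in [HHRT] has a separate argument for very small weights; rounding the weights as floating-point numbers avoids both steps. Covering directions by arcs is used for explicit planar point sets in [WMLT]; see also [AH]. The two phases of Section 5.2 are from [DY]. So is the set chosen in Section 5.1, which follows the greedy idea for nested polygons [ABRSY]. The closest relatives of our Lemma 4.2 are Lemma 5.1 of [DY] and the stability of planar kernels [APY]. To our knowledge, Lemma 4.2 and the factor 3 for discrete problems are new. Most proofs are omitted from [DY] and we have not consulted [Di] itself, so our comparisons rest on the outlines in [DY] and the account in [HRT].

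Section 2 sets up the model. Section 3 proves the characterization. Section 4 treats explicit point sets and contains the key lemma. Section 5 proves the bi-objective guarantees, and shows that deterministic black-box algorithms of inverse polynomial accuracy cannot beat the factor 3. The proofs use no result from the cited papers, and allow any mixture of minimized and maximized objectives unless we say otherwise.

## 2 Preliminaries

As in [DY], an instance has a nonempty closed objective space $A\subseteq[2^{-m},2^m]^d$, where $m$ is a known polynomial bound in the instance size. A point *dominates* another if it is at least as good in every objective. The error ε is rational, with bit length $|\epsilon|$.

Let $W$ be the cone of *weights* $w$ with $w_i\ge0$ for minimized objectives and $w_i\le0$ for maximized ones. Write $|w|=(|w_1|,\dots,|w_d|)$ and $h_B(w)=\min_{z\in B}w\cdot z$. Let $D_c$ be the diagonal matrix that divides the minimized coordinates by $c$ and multiplies the maximized ones by $c$. On a first reading one may assume that all objectives are minimized, so that $D_cz=z/c$.

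The map $D_c$ preserves domination and maps $W$ onto $W$, and $D_cD_{c'}=D_{cc'}$. For $c\ge1$, $w\in W$ and positive $z$, comparing coordinates gives

$$(1-1/c)\,|w|\cdot z\ \le\ w\cdot z-w\cdot D_cz\ \le\ (c-1)\,|w|\cdot z. \tag{1}$$

The same two bounds hold for $w\cdot D_c^{-1}z-w\cdot z$.

A finite set $S$ is a *$c$-cover* of $B$ if every point of $B$, and hence of $\operatorname{conv}B$, is dominated by a point of $D_c\operatorname{conv}S$. An ε-CP is a $(1+\epsilon)$-cover of $A$. Its points must lie in $A$ in the *discrete* version, and in $\operatorname{conv}A$ in the *continuous* version. The minimum sizes satisfy $\mathrm{OPT_C}\le\mathrm{OPT_D}$.

For $0\le\delta\le1$, the routine $\mathrm{Comb}_\delta(w)$ returns a solution whose value is a rational point $q\in A$ with $w\cdot q\le h_A(w)+\delta|h_A(w)|$. This is the usual notion of approximation for objectives of one type, and the notion of [DY] for mixed objectives. Since $s+\delta|s|$ is nondecreasing in $s$,

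$$w\cdot q\le w\cdot z+\delta\,|w|\cdot z\qquad\text{for all }z\in A. \tag{2}$$

The routine is *exact* if $\delta=0$. A PTAS takes polynomial time for each fixed error. An FPTAS is also polynomial in the reciprocal and the bit length of the error.

We say that $q$ *$c$-serves* $w$, relative to $B$, if $w\cdot D_cq\le h_B(w)$. By (1), a point of $B$ that is optimal for $w$ serves it for every $c\ge1$.

**LEMMA 2.1.** *A finite nonempty set $S$ is a $c$-cover of a compact set $B$ iff every $w\in W$ is $c$-served, relative to $B$, by some point of $S$.*

*Proof.* The points dominated by $D_c\operatorname{conv}S$ form the closed convex set $D_c\operatorname{conv}S+W$. The infimum of $w\cdot z$ over this set is $\min_{q\in S}w\cdot D_cq$ if $w\in W$, and $-\infty$ otherwise. By the separation theorem, the set contains $B$ iff this infimum is at most $h_B(w)$ for all $w$. ∎

## 3 Efficient Computability

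It suffices to call Comb on weights with few significant digits.

**THEOREM 3.1.** *Fix $d$. If Comb has a (F)PTAS, then there is a (F)PTAS that constructs an ε-CP contained in $A$, of size $O((m/\epsilon)^{d-1})$ for $\epsilon\le1$. If the objectives are of the same type, a (F)PTAS for constructing an ε-CP conversely gives one for Comb.*

*Proof.* For objectives of one type, a point that $(1+\epsilon)$-serves $w$ is within a factor $1+\epsilon$ of optimal for $w$. So the converse follows from Lemma 2.1.

For the construction, assume $\epsilon\le1$ and put

$$k=\lceil12/\epsilon\rceil,\quad \delta=1/k,\quad M=2m+\lceil\log_2d\rceil,\quad N=k2^M,$$
$$G=\{j2^e:\ j=0,\dots,2k,\ \ e=0,\dots,M\}.$$

Rounding $x\in[0,N]$ down to $G$ loses at most $1+\delta x$. Indeed, the loss is below 1 if $x<k$, and below $2^e$ if $k2^e\le x<2k2^e$. Call $\mathrm{Comb}_\delta(w')$ for every $w'\in W$ with all $|w'_i|\in G$ and $\max_i|w'_i|=N$, and output the answers. There are at most $d|G|^{d-1}$ calls.

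Take any nonzero $w\in W$, scaled so that $\max_i|w_i|=N$. Round each $|w_i|$ down to $G$ to obtain $w'$. Every $z\in A$ has $\sum_iz_i\le d2^m\le\delta N2^{-m}\le\delta|w|\cdot z$, and therefore $|w\cdot z-w'\cdot z|\le2\delta|w|\cdot z$. By (2), the answer $q$ for $w'$ satisfies

$$w\cdot q-2\delta|w|\cdot q\ \le\ w'\cdot q\ \le\ w\cdot z+3\delta|w|\cdot z\qquad\text{for all }z\in A.$$

With $c=1/(1-3\delta)$, the bounds (1) give $w\cdot D_cq\le w\cdot D_c^{-1}z$ for all $z\in A$. This says that $q$ $c^2$-serves $D_c^{-1}w$. Every weight has this form up to scaling, and $c^2\le1+\epsilon$. Lemma 2.1 completes the proof. ∎

## 4 Two Objectives - Explicitly Given Points

From now on $d=2$. Every nonzero weight is a positive multiple of exactly one $w_t=(\pm(1-t),\pm t)$ with $t\in[0,1]$, the signs being those of $W$. We identify the weight with $t$. The set of weights that $q$ $c$-serves is

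$$I_c^B(q)=\{t\in[0,1]:\ w_t\cdot D_cq\le w_t\cdot z\text{ for all }z\in B\}.$$

It is defined by linear inequalities in $t$, so it is a closed interval, possibly empty. By Lemma 2.1, *$S$ is a $c$-cover of $B$ iff the intervals of its points cover $[0,1]$.*

The *greedy rule* for a family of closed subintervals of $[0,1]$ starts at $t=0$. While $t<1$, it selects a member that contains $t$ and reaches furthest to the right, and moves $t$ to the right end of that member.

**LEMMA 4.1.** *If $k$ members of the family cover $[0,1]$, the greedy rule finds a cover in at most $k$ steps.*

*Proof.* At each step, one of the $k$ members contains $t$ and extends beyond it. The step moves $t$ at least to the right end of that member, so no member plays this role twice. ∎

For an explicit finite set $R$ the intervals are easily computed. Hence the greedy rule finds a smallest $c$-cover of $R$ by points of $R$ in polynomial time. The next lemma bounds the cost of tightening the factor slightly and, at the same time, giving up convex combinations.

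**LEMMA 4.2.** *Let $R$ be a finite set of positive points in the plane. Let $\sigma>1$ and $\tau=1+\eta$, where $0<5\eta\le1-1/\sigma$. For every $p\in\operatorname{conv}R$, the interval $I^R_{\sigma\tau}(p)$ is covered by three intervals $I^R_\sigma(q)$ with $q\in R$.*

*Proof.* We drop $R$ from the notation, and assume that $I_{\sigma\tau}(p)=[l,r]$ is nonempty. One point will serve the weights for which $p$ is nearly optimal, and two points will serve the rest.

*Two points serve $[l,r]\setminus I_\tau(p)$.* Among the intervals $I_\sigma(q)$ with $q\in R$, take one that contains $l$ and reaches furthest right, and one that contains $r$ and reaches furthest left. It suffices to show that each $t\in[l,r]\setminus I_\tau(p)$ lies in some $I_\sigma(q)$ together with $l$ or $r$.

Let $q\in R$ be optimal for $w_t$. Then $q$ $\sigma$-serves $t$, and $w_t\cdot q<w_t\cdot D_\tau p$. Put $v=D_\sigma^{-1}w_t$, and let $s\in[0,1]$ represent $v$; for objectives of one type, $s=t$. We have

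$$v\cdot D_\sigma q=h(D_\sigma v)\le h(v)\qquad\text{and}\qquad v\cdot D_\sigma q<v\cdot D_{\sigma\tau}p.$$

The first relation shows that $s\in I_\sigma(q)$. If $s\notin[l,r]$, then $l$ or $r$ lies between $s$ and $t$, and so belongs to $I_\sigma(q)$. If $s\in[l,r]$, consider the affine function $x\mapsto w_x\cdot(D_\sigma q-D_{\sigma\tau}p)$. It is negative at $s$, hence at $l$ or at $r$. Since $p$ $\sigma\tau$-serves that endpoint, $q$ $\sigma$-serves it.

*One point serves $I_\tau(p)$.* Improving a coordinate of $p$ can only enlarge $I_\tau(p)$. So we may move $p$ to the boundary of $\operatorname{conv}R$ and write $p=\lambda q+(1-\lambda)q'$ with $q,q'\in R$. Let $w$ be any weight that $p$ $\tau$-serves.

If both objectives are minimized, name the points so that $\lambda\ge1/2$. Since $w\cdot q'\ge h(w)$, we get $w\cdot q\le(2\tau-1)h(w)\le\sigma h(w)$, as required.

For arbitrary types, name the points so that $\lambda(q_1,q_2,1)$ is at least $(1-\lambda)(q'_1,q'_2,1)$ in two of the three coordinates. This choice does not depend on $w$, and it forces $\lambda>0$. Put

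$$a=\lambda\,(w_1q_1,\ w_2q_2,\ -h(w)),\qquad b=(1-\lambda)\,(w_1q'_1,\ w_2q'_2,\ -h(w)).$$

The sums $\alpha=\sum_i a_i$ and $\beta=\sum_i b_i$ are nonnegative, and $|b_i|\le|a_i|$ for two indices. With $g=|a_1|+|a_2|$, we claim that

$$|b_1|+|b_2|\le3g+\alpha+\beta.$$

This is clear if the two indices are 1 and 2. Otherwise, by symmetry, they are 1 and 3. Then $|b_1|\le g$ and $|b_2|\le\beta+|a_1|+|a_3|\le\beta+g+(g+\alpha)$, which proves the claim. Since $p$ $\tau$-serves $w$, (1) gives

$$\alpha+\beta=w\cdot p-h(w)\le\eta\,|w|\cdot p\le\eta\,(4g+\alpha+\beta).$$

As $\eta\le1/5$, it follows that $\alpha\le5\eta g\le(1-1/\sigma)g$. Dividing by $\lambda$, we get $w\cdot q-h(w)\le(1-1/\sigma)|w|\cdot q$. By (1), $q$ $\sigma$-serves $w$. ∎

## 5 Two Objectives - General Results

Now $A$ is available only through Comb. Throughout this section $\rho=1+\epsilon$.

### 5.1 Exact Comb routine

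Here we assume that $K=\operatorname{conv}A$ is a polygon whose vertex coordinates have numerators and denominators of at most $m$ bits. This is the setting of the discrete and the polyhedral problems in [DY]. We apply the greedy rule to the intervals of all points of $K$, carrying out each step by binary search.

**THEOREM 5.1.** *Consider a bi-objective problem that satisfies this assumption and has an exact polynomial-time Comb routine. One can compute an ε-CP in $\operatorname{conv}A$ of size $\mathrm{OPT_C}$, and an ε-CP in $A$ of size at most $2\,\mathrm{OPT_C}\le2\,\mathrm{OPT_D}$. The time is polynomial in the instance size, $|\epsilon|$ and $1/\epsilon$.*

*Proof.* Write $h(t)=h_A(w_t)$, $\ell_p(t)=w_t\cdot D_\rho p$ and $I(p)=I_\rho^A(p)$.

*A sorted list of vertices.* Call $t$ a *tie* if two distinct vertices of $K$ have the same value under $w_t$. A tie is a fraction with denominator below $2^{4m+1}$. Put $n=2^{8m+2}$, $t_0=0$, $t_{n+1}=1$, and $t_j=(2j-1)/(2n)$ for $1\le j\le n$. None of $t_1,\dots,t_n$ is a tie, and each $[t_j,t_{j+1}]$ contains at most one tie. So $z_j=\mathrm{Comb}(w_{t_j})$ is a vertex for $1\le j\le n$. Set $z_0=z_1$ and $z_{n+1}=z_n$.

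For each $t\in[t_j,t_{j+1}]$, one of $z_j,z_{j+1}$ is optimal. If these two vertices differ, both are optimal at the tie between $t_j$ and $t_{j+1}$, with $z_j$ strictly better to its left and $z_{j+1}$ to its right. Hence, for any nonzero weight $v$, the sequence $v\cdot z_j$ is first nonincreasing and then nondecreasing, and it turns at the position of $v$ among the $t_j$. Each entry of the list costs one call to Comb.

*Choosing a point.* Given $t<1$, find the last $j\le n$ with $\ell_{z_j}(t)\le h(t)$. Such an index exists because an optimal vertex serves $t$. Binary search finds it, by the preceding remark with $v=D_\rho w_t$. If $j=n$, select $z_n$; it serves both $t$ and 1, so we are finished. Otherwise select the point $p$ of the segment $z_jz_{j+1}$ with $\ell_p(t)=h(t)$.

This is a greedy choice. Write the weight at which $z_j$ and $z_{j+1}$ tie as a multiple of $D_\rho w_u$. Then $\ell_p(u)=\min_{p'\in K}\ell_{p'}(u)\le h(u)$, so $[t,u]\subseteq I(p)$. Moreover $t<u$, because $\ell_{z_j}(t)<\ell_{z_{j+1}}(t)$ and $D_\rho$ preserves the order of weights. If $p'\in K$ serves $t$, the affine function $\ell_p-\ell_{p'}$ is nonnegative at $t$ and nonpositive at $u$. It is therefore nonpositive on $[u,1]$, so $I(p)$ reaches at least as far as $I(p')$.

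*Advancing.* Find by binary search the last $i$ such that $t_i\le t$ or $t_i\in I(p)$. If $i=n+1$, we are finished. Otherwise the right end $t'$ of $I(p)$ lies in $[t_i,t_{i+1}]$, where $h$ is the minimum of two known affine functions. Thus $t'$ is the root of $w_{t'}\cdot(D_\rho p-z')=0$ for some $z'\in\{z_i,z_{i+1}\}$ with $z'\ne D_\rho p$.

*Size and time.* By Lemma 4.1 there are $\mathrm{OPT_C}$ steps, and by Theorem 3.1 this number is polynomial. To bound the bit lengths, represent $w_t$ by an integer vector $w$, and let $z$ be a vertex optimal for it. Then

$$p=\frac{\mu z_j+\nu z_{j+1}}{\mu+\nu},\qquad \mu=w\cdot(D_\rho z_{j+1}-z),\quad \nu=w\cdot(z-D_\rho z_j).$$

The next weight is perpendicular to $(\mu+\nu)(D_\rho p-z')$, a linear function of $w$ with coefficients of $O(m+|\epsilon|)$ bits. So each step adds only $O(m+|\epsilon|)$ bits.

For the discrete version, output $z_j$ and $z_{j+1}$ in place of each $p$. This at most doubles the size and does not shrink the convex hull. ∎

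### 5.2 Approximate Comb routine

Here $A$ need not be finite, convex or polyhedral. Put $\epsilon_0=\min(\epsilon,1)$, $\gamma=1+\epsilon_0/25$ and $\sigma=\rho/\gamma$. The same algorithm is used for both versions of the problem.

1. Compute a $\gamma$-cover $R\subseteq A$ of $A$ by Theorem 3.1.
2. Apply the greedy rule to the intervals $I_\sigma^R(q)$, $q\in R$, and output the set $Q$ of selected points.

**THEOREM 5.2.** *If a bi-objective problem has a (F)PTAS for Comb, this algorithm is a (F)PTAS that constructs an ε-CP $Q\subseteq A$ with $|Q|\le3\,\mathrm{OPT_C}\le3\,\mathrm{OPT_D}$.*

*Proof.* The time bound follows from Theorem 3.1. The set $Q$ is a $\sigma$-cover of $R$, and $R$ is a $\gamma$-cover of $A$, so $Q$ is a $\rho$-cover of $A$.

Take a minimum ε-CP in $\operatorname{conv}A$. Each of its points $p^*$ is dominated by $D_\gamma p$ for some $p\in\operatorname{conv}R$. For $t\in I_\rho^A(p^*)$ we have

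$$w_t\cdot D_{\rho\gamma}p\le w_t\cdot D_\rho p^*\le h_A(w_t)\le h_R(w_t).$$

Hence $\mathrm{OPT_C}$ intervals $I^R_{\rho\gamma}(p)$ cover $[0,1]$. Now $\rho\gamma=\sigma\tau$ for $\tau=\gamma^2$, and

$$5(\tau-1)\le\tfrac{51}{125}\,\epsilon_0\le\tfrac{12}{25}\,\epsilon_0\le1-\frac{\gamma}{1+\epsilon_0}\le1-\frac1\sigma.$$

By Lemma 4.2, $3\,\mathrm{OPT_C}$ of the intervals of Step 2 cover $[0,1]$. Lemma 4.1 gives the bound on $|Q|$. ∎

Step 1 may use any method that produces a $\gamma$-cover inside $A$. In particular it may use an approximate Pareto set built from the GAP routine of [PY], which recovers Theorem 5.7 of [DY] as well.

Finally, an indistinguishability argument in the manner of [VY, DY] shows that the factor cannot be lowered.

**PROPOSITION 5.3.** *Let $\epsilon=1$, with two minimized objectives. A deterministic algorithm that sees $A$ only through $\mathrm{Comb}_\delta$ with $\delta\ge1/\mathrm{poly}(m)$, and always outputs an ε-CP, has worst-case ratio at least 3 in both versions.*

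*Proof.* Let $\theta=2^{-k}$ and $L=32/\theta$, and consider

$$A=\{(1,L),\ (L,1),\ (2+\theta,2+\theta)\},\qquad A'=A\cup\{(2,2)\}.$$

Here $m=k+O(1)$. The point $(2,2)$ alone is a 2-cover of $A'$. A 2-cover of $A$ must serve the weights $(1,0)$, $(0,1)$ and $(1,1)$, so it contains points with $x\le2$, with $y\le2$, and with $x+y\le12$. A point of $\operatorname{conv}A$ with $x\le2$ puts coefficient at least $\theta/2$ on $(1,L)$, and so has $y\ge16$. Symmetrically, $y\le2$ forces $x\ge16$. The three points are therefore distinct.

For large $k$, every query has $\delta\ge\theta$, so exact answers for $A$ are valid answers for $A'$. Given these answers, the algorithm outputs at least three points on $A'$, where one suffices. ∎

This example has optimum 1, so it does not exclude a guarantee such as $2\,\mathrm{OPT_C}+1$.

## References

[ABRSY] A. Aggarwal, H. Booth, J. O'Rourke, S. Suri, C. K. Yap. Finding minimal convex nested polygons. *Information and Computation*, 83, pp. 98–110, 1989.

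[AH] P. K. Agarwal, S. Har-Peled. Computing optimal kernels in two dimensions. arXiv:2207.07211, 2022.

[APY] P. K. Agarwal, J. M. Phillips, H. Yu. Stability of ε-kernels. arXiv:1003.5874, 2010.

[Di] I. Diakonikolas. *Approximation of Multiobjective Optimization Problems.* PhD thesis, Columbia University, 2011.

[DY] I. Diakonikolas, M. Yannakakis. Succinct approximate convex Pareto curves. In *Proc. SODA*, 2008.

[HHRT] S. Helfrich, A. Herzel, S. Ruzika, C. Thielen. An approximation algorithm for a general class of multi-parametric optimization problems. *Journal of Combinatorial Optimization*, 44, pp. 1459–1494, 2022.

[HRT] S. Helfrich, S. Ruzika, C. Thielen. Efficiently constructing convex approximation sets in multiobjective optimization problems. arXiv:2305.15166, 2023.

[PY] C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proc. FOCS*, 2000.

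[VY] S. Vassilvitskii, M. Yannakakis. Efficiently computing succinct trade-off curves. *Theoretical Computer Science*, 348, pp. 334–356, 2005.

[WMLT] Y. Wang, M. Mathioudakis, Y. Li, K.-L. Tan. GRMR: Generalized regret-minimizing representatives. arXiv:2007.09634, 2020.
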